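# Consistency of Positive Spectral Estimation on the Circle: Boltzmann–Shannon Entropy versus $L^p$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral density on the circle is estimated by minimizing $\int H(u)$ over the nonnegative functions $u$ that have its Fourier coefficients up to order $n$. Here, $H$ is finite, continuous, strictly convex, and superlinear on $[0,\infty)$, and differentiable on $(0,\infty)$. We prove that the estimates converge in $L^1$ for every integrable density if and only if $H'(2s)-H'(s)$ is bounded as $s\to\infty$. In particular, Boltzmann–Shannon estimates converge without the usual hypothesis of finite entropy. Under the same condition, an almost everywhere positive density is recovered in measure in the presence of an arbitrary singular spectrum. When the condition fails, the estimates of a generic density tend to zero in measure along a subsequence. For $1<p<\infty$ and $1\le r<\infty$, the positive minimum $L^p$ estimates converge in $L^r$ for every density in $L^r$ if and only if $r=p$.

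**Key Words.** Spectral estimation, best entropy estimates, moment problems, Lagrange multipliers, Wiener–Hopf factorization, Rakhmanov's theorem.

## 1. Introduction

Our starting point is the positive spectral estimation problem. Let $\mathbb T$ be the circle with normalized Lebesgue measure; let $\mu=x\,dt+\mu_s$ be a finite positive measure with infinite support and singular part $\mu_s$; and let $1<p<\infty$. Limber and Goodrich (Ref. 1), following Goodrich and Steinhardt (Ref. 2), characterized the solution of

$$\inf\{(1/p)\|u\|_p^p:\ \hat u(k)=\hat\mu(k),\ |k|\le n,\ u\ge0\}.\tag{1}$$

This is a special case of the best entropy problem

$$\inf\Big\{\int H(u):\ u\in L^1,\ \hat u(k)=\hat\mu(k),\ |k|\le n,\ u\ge0\Big\}.\tag{2}$$

One solves such problems in order to recover $x$. We ask for which $H$ the solutions $x_n$ always do so as $n\to\infty$.

The usual convergence argument takes $\mu_s=0$ and obtains compactness from the inequality $\int H(x_n)\le\int H(x)$. It says nothing when the right side is infinite. For any superlinear $H$, this happens for a generic density, and no finite set of data can rule it out. We show that, for the entropies of Definition 2.1, the question is decided by the number

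$$\kappa=\limsup_{s\to\infty}\,[H'(2s)-H'(s)].\tag{3}$$

Every integrable density is recovered in $L^1$ exactly when $\kappa<\infty$. The Boltzmann–Shannon entropy has $\kappa=\log2$, whereas (1) has $\kappa=\infty$ for every $p$.

The paper has two main parts. After the definitions in Section 2 and a comparison with earlier work in Section 3, Sections 4 and 5 prove convergence and Section 6 proves divergence.

In Section 4, we turn the Lagrange multiplier of (2) into a nonnegative trigonometric polynomial of degree at most $n$. Its local integral against $x_n$ is controlled by the mass of $x_n$, however large the entropy may be. In Section 5, we use this polynomial to prove convergence when $\kappa<\infty$. A singular part is allowed, with convergence in measure, if $x>0$ a.e. or if $\kappa=0$.

Finally, in Section 6, we construct densities whose estimates collapse when $\kappa=\infty$, and we determine the $L^r$ spaces, $1\le r<\infty$, in which (1) is consistent.

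## 2. Best Entropy Estimates

In this section, we fix notation and recall the form of the solution to (2).

**2.1. Definitions and Duality.** Let $\mathcal T_n$ be the real trigonometric polynomials of degree at most $n$, regarded also as Laurent polynomials in $z=e^{it}$. All integrals over $\mathbb T$ are normalized.

**Definition 2.1.** An entropy is a continuous, strictly convex function $H:[0,\infty)\to\mathbb R$ that is differentiable on $(0,\infty)$ and whose derivative $h=H'$ satisfies $h(s)\to\infty$ as $s\to\infty$.

The function $h$ is continuous and strictly increasing, and $h(0+)$ may be $-\infty$. Let $\psi:\mathbb R\to[0,\infty)$ be its inverse, extended by zero on $(-\infty,h(0+)]$. The next lemma is standard (Refs. 1 and 3).

**Lemma 2.1.** Problem (2) has a unique solution $x_n$. It is the unique feasible function of the form $\psi(P_n)$ with $P_n\in\mathcal T_n$. For fixed $n$ and $\mu_s=0$, the map $x\mapsto x_n$ is continuous from $L^1_+\setminus\{0\}$ to $C(\mathbb T)$.

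**Proof.** The maximum $H^*(y)=\max_{s\ge0}(sy-H(s))$ is attained only at $s=\psi(y)$. Hence, $(H^*)'=\psi$, and any feasible $\psi(P)$ is the unique solution.

There is a continuous feasible function $u_0>0$, for example the Bernstein–Szegő density of $\mu$ (Ref. 4). Taking $s=u_0\pm\epsilon$ gives

$$\int H^*(P)-\int P\,d\mu=\int(H^*(P)-Pu_0)\ge\epsilon\|P\|_1-C.$$

The left side therefore has a minimizer $P_n\in\mathcal T_n$, and stationarity says that $\psi(P_n)$ is feasible.

On the open set $\{P:\psi(P)\not\equiv0\}$, the map from $P$ to the $2n+1$ real moments of $\psi(P)$ is continuous. It is injective, since the moments determine $\psi(P)$, and hence determine $P$ on an arc. Its inverse is continuous by invariance of domain. □

For a real measure or integrable function $\nu$ and $|z|<1$, let

$$\mathcal C\nu(z)=\hat\nu(0)+2\sum_{k\ge1}\hat\nu(k)z^k,\qquad \Pi_z\nu=\operatorname{Re}\mathcal C\nu(z).$$

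Thus, $\Pi_z$ is the Poisson integral at $z$. If $\hat y(k)=0$ for $|k|\le n$ and $Q\in\mathcal T_n$, comparison of coefficients gives $Q\,\mathcal Cy=\mathcal C(Qy)$. In particular, $Q\,\mathcal Cy$ is analytic in the disk, vanishes at the origin, and satisfies

$$\operatorname{Re}[Q(z)\,\mathcal Cy(z)]=\Pi_z(Qy).\tag{4}$$

We use the following facts about the Hardy spaces $\mathcal H^s$ (Ref. 5).

(a) A zero-free analytic function with $|\arg f|\le\alpha$ lies in $\mathcal H^s$ for $s<\pi/(2\alpha)$.

(b) If $f\in\mathcal H^s$ for some $s>0$ and its boundary values are integrable, then $f\in\mathcal H^1$ (Smirnov).

(c) If $f=u+iv\in\mathcal H^1$, the set $\{|v-v(z)|>\lambda\}$ has harmonic measure at $z$ at most $C\,\Pi_z|u|/\lambda$, with $C$ absolute (Kolmogorov).

**2.2. Examples.** For $H(s)=s\log s-s$, we have $x_n=\exp P_n$ and $\kappa=\log2$. For $H(s)=s^p/p$, we have $x_n=(P_n)_+^{q-1}$, where $1/p+1/q=1$, and $\kappa=\infty$. If $h(s)=\log^\gamma(1+s)$ with $\gamma>0$, then $\kappa$ is $0$, $\log2$, or $\infty$ according as $\gamma<1$, $\gamma=1$, or $\gamma>1$.

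## 3. Comparison of Convergence Results

Borwein and Lewis (Ref. 6) observed that moment estimates always converge weak$^*$ as measures, but need not converge weakly in $L^1$. In Ref. 7, they proved $L^1$ convergence of Boltzmann–Shannon estimates under the hypothesis

$$\text{(FE)}\qquad \mu_s=0,\quad \int H(x)<\infty.$$

Extensions to other entropies, also under (FE), are given in Refs. 8–9. These results allow very general moment functions. Uniform convergence has been studied under further regularity assumptions; see Ref. 10. For trigonometric moments, our results identify the entropies for which finiteness of $\int H(x)$ can be dropped. We know of no earlier proof that it can be dropped for the Boltzmann–Shannon entropy.

A different theory exists for Burg's entropy $-\log s$, which lies outside Definition 2.1. Its estimate is $|\varphi_n|^{-2}$, where $\varphi_n$ is the $n$th orthonormal polynomial of $\mu$. The work of Rakhmanov (Ref. 11) and of Máté, Nevai, and Totik (Ref. 12) shows that this estimate converges to $x$ in measure under

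$$\text{(R)}\qquad x>0\ \text{a.e.},\quad \mu_s\ \text{arbitrary}.$$

See also Khrushchev (Ref. 13). Theorem 5.1(b) gives the same conclusion for every entropy with $\kappa<\infty$, although no explicit formula for $P_n$ is available. Rakhmanov's theorem is used only in that part of the proof.

## 4. Nonnegative Test Polynomials

Throughout this section, $\kappa<\infty$. Fix $S>0$ and a finite $K>0$ such that

$$h(2s)-h(s)\le K,\qquad s\ge S.\tag{5}$$

We first replace $h$ by an analytic function. Define

$$\ell(s)=h(\max\{s,S\})-h(S),\qquad g(\xi)=\int_S^\infty\frac{\xi}{\xi+s}\,dh(s),\quad \operatorname{Re}\xi\ge0.$$

For $\xi=u+iv$, write

$$a=\operatorname{Re}g(\xi)-\ell(u),\qquad b=\operatorname{Im}g(\xi),\qquad d=\ell(|\xi|)-\ell(u)\ge0.\tag{6}$$

**Lemma 4.1.** The following statements hold:

(a) $|g(\xi)|\le2K|\xi|/S$, $\ |a-d|\le4K$, and $|b|\le4K$;

(b) $b$ has the sign of $v$, and $b^2\le2Kvb/S$;

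(c) if $d>K$, then $ud^2\le11Kvb$;

(d) if $u\le S$, then $0\le a\le(2Ku+vb)/S$.

**Proof.** Summing (5) over dyadic intervals gives, for $\rho\ge S$,

$$\int_\rho^\infty(\rho/s)\,dh(s)\le2K,\qquad \int_S^\rho(s/\rho)\,dh(s)\le2K.$$

Since $|\xi+s|\ge\max\{|\xi|,s\}$, we obtain $|g(\xi)|\le2K|\xi|/S$ and $|g(\xi)-\ell(|\xi|)|\le4K$. This proves (a). Parts (b) and (d) follow from the same bounds and the formulas

$$b=v\int_S^\infty\frac{s\,dh(s)}{|\xi+s|^2},\qquad \operatorname{Re}g(\xi)=\int_S^\infty\frac{u(u+s)+v^2}{|\xi+s|^2}\,dh(s).$$

For (c), let $u'=\max\{u,S\}$. If $d>K$, then $|\xi|>2u'$, so $v^2\ge3|\xi|^2/4$ and

$$vb\ge(3/16)\int_{u'}^{|\xi|}s\,dh(s).$$

By (5), $h(s)-h(u')\le Ks/u'$ for $s\ge u'$. Thus,

$$d^2=2\int_{u'}^{|\xi|}(h(s)-h(u'))\,dh(s)\le\frac{2K}{u'}\int_{u'}^{|\xi|}s\,dh(s)\le\frac{11Kvb}{u'}.$$

□

The next lemma applies the classical Wiener–Hopf factorization to the difference between an analytic function and the multiplier $P$.

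**Lemma 4.2.** Let $n\ge1$, $P\in\mathcal T_n$, $u=\psi(P)\not\equiv0$, and $|z|<1$. There are a function $F=\mathcal Cu+i\cdot\text{const}$ with $|\operatorname{Im}F(z)|\le n$, a function $w\in\mathcal H^2$, and a nonnegative $Q\in\mathcal T_n$ such that

$$Q=(12K+h(S)+g(F)-P)\,w\tag{7}$$

in the punctured disk and a.e. on $\mathbb T$, and

$$\operatorname{Re}w(z)=1,\qquad|\operatorname{Im}w(z)|\le C\,\Pi_zu/n.\tag{8}$$

On $\mathbb T$, evaluate (6) at $\xi=F=u+iv$, and set

$$e=(h(S)-P)_+,\quad R=12K+a+e,\quad \omega=\operatorname{Re}w,\quad W=u+vb/R.$$

Then, $R\ge8K$, $\omega>0$, $Q=\omega(R+b^2/R)$, and

$$\Pi_z\omega=1,\quad \Pi_z\omega^2\le2,\quad \Pi_z(1/\omega)\le2,\quad \Pi_z(\omega W)\le\Pi_zu.\tag{9}$$

**Proof.** Let $\tau=\operatorname{Im}F(z)$, to be chosen below, and let $E$ be the first factor in (7). Since $u$ is bounded, $F$, $g(F)$, and $e^{int}E$ lie in $\mathcal H^2$. On $\mathbb T$, we have $P=h(S)+\ell(u)-e$, and so $E=R+ib$. By Lemma 4.1, $R\ge8K$, and $\theta=\arg E$ has the sign of $v$ and satisfies $|\theta|\le\arctan(1/2)$.

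Let $w$ be the positive multiple of $\exp(-i\,\mathcal C\theta)$ for which $\operatorname{Re}w(z)=1$. Then, $|\arg w|\le\arctan(1/2)<\pi/4$, so $w$ and $1/w$ lie in $\mathcal H^2$. The function $Q=Ew$ is positive a.e., and $e^{int}Q\in\mathcal H^1$. Its Fourier coefficients vanish below $-n$ and, since it is real, above $n$. Hence, $Q\in\mathcal T_n$ and (7) holds.

On $\mathbb T$, we have $w=\omega(1-ib/R)$. Consequently,

$$Q=\omega(R+b^2/R),\qquad \operatorname{Re}(wF)=\omega W,$$

$$\omega^2\le2\operatorname{Re}(w^2),\qquad 1/\omega\le2\operatorname{Re}(1/w).$$

Taking Poisson integrals gives the first three assertions in (9), as well as

$$\Pi_z(\omega W)=\Pi_zu-\tau\operatorname{Im}w(z),\qquad \operatorname{Im}w(z)=-\tan\Pi_z\theta.$$

The number $\Pi_z\theta$ depends continuously on $\tau$. We can therefore choose $\tau\in[-n,n]$ so that one of the following holds:

$$\Pi_z\theta=0;\qquad \tau=n\ \text{and}\ \Pi_z\theta<0;\qquad \tau=-n\ \text{and}\ \Pi_z\theta>0.$$

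In each case, $\tau\operatorname{Im}w(z)\ge0$, which completes (9). In the second case, $\theta<0$ only where $v-\tau<-n$, so Kolmogorov's inequality gives $|\Pi_z\theta|\le C\,\Pi_zu/n$. The third case is symmetric. This proves (8). □

We need two pointwise bounds. The first controls $Qu$ by $\omega W$, whose Poisson integral is bounded in (9). The second detects the distance of $u$ from a constant. Let

$$\Gamma(S)=\int_0^S(h(S)-h(s))\,ds=Sh(S)-H(S)+H(0).$$

Note that $\Gamma(S)\to0$ as $S\to0$.

**Lemma 4.3.** In the setting of Lemma 4.2, we have a.e.

$$Qu\le\omega\,[187KW+2\Gamma(S)].\tag{10}$$

Suppose also that $0<m<A\le S/6$, that $h(A)-h(m)\ge78K$, and that $D=h(S)-h(m)\ge187K$. Then, a.e.,

$$Q(u-m)\le\omega\,[(12K+D)(W-m)-J/2+2KA^2/S],\tag{11}$$

where

$$J=(u-m)(\min\{P,h(S)\}-h(m))\ge0.$$

**Proof.** Let $\beta=a+b^2/R$. By Lemma 4.1(a),

$$\beta\le6K+d,\qquad R\le16K+d+e,\qquad Q/\omega=12K+e+\beta.$$

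Also, $ue\le\Gamma(S)$. If $d\le K+e$, then $Qu/\omega\le19Ku+2ue$. If $d>K+e$, then $R\le17d$, and Lemma 4.1(c) gives $ud\le187Kvb/R$. In both cases, (10) follows.

For (11), observe that

$$Q(u-m)/\omega=(12K+D)(u-m)-J+\beta(u-m).$$

It suffices to show that

$$\beta(u-m)\le J/2+Dvb/R+2KA^2/S.\tag{12}$$

If $u\le m$, then $\beta\ge0$ by Lemma 4.1(d), and (12) is clear. Let $u>m$. Then, $e\le D$ and $R\le3\max\{d,D\}$. If $d\ge D$, Lemma 4.1(c) gives

$$\beta(u-m)\le2du\le22Kvb/d\le66Kvb/R,$$

which proves (12). We may therefore assume $d<D$, so that $Dvb/R\ge vb/3$.

If $u\ge A$, then $J\ge78K(u-m)$. Either $d\le33K$, or $du\le vb/3$ by Lemma 4.1(c). Thus,

$$\beta(u-m)\le39K(u-m)+vb/3\le J/2+vb/3.$$

If $m<u<A$, parts (b) and (d) of Lemma 4.1 give $\beta\le(2KA+2vb)/S$. Since $S\ge6A$,

$$\beta(u-m)\le2KA^2/S+vb/3.$$

This proves (12) in all cases. □

## 5. Convergence without Finite Entropy

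We now prove the positive result.

**Theorem 5.1.** Let $H$ be an entropy with $\kappa<\infty$, and let $\mu=x\,dt+\mu_s$ be a finite positive measure on $\mathbb T$ with infinite support. Then, $x_n\to x$ in measure in each of the following cases:

(a) $\mu_s=0$;

(b) $x>0$ a.e.;

(c) $\kappa=0$.

In case (a), $\|x_n-x\|_1\to0$.

**Proof.** It suffices to show that every subsequence has a further subsequence converging in measure to $x$. Define the analytic functions

$$\Phi_n=P_n\,\mathcal C(x_n-\mu),\qquad \Phi_n(0)=0.$$

We shall show that a limit of $\operatorname{Re}\Phi_n$ is the Poisson integral of a measure of total mass zero. We then show that this measure is nonnegative, and that any failure of convergence would make it nonzero.

**Step 1. Compactness.** Apply Lemma 4.2 to $P_n$ at $z$, and write $w_n(z)$ for the resulting number $w(z)$. We have

$$|\mathcal C(x_n-\mu)(z)|\le4\|\mu\|\,|z|^{n+1}/(1-|z|),\qquad g(F(z))=O(n).$$

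Hence, (4) and (7) give

$$\operatorname{Re}[w_n(z)\Phi_n(z)]=\Pi_z(Q\mu)-\Pi_z(Qx_n)+o(1).\tag{13}$$

For fixed $S$ and $K$, the error is uniform on compact subsets of the disk. So are the limits $w_n(z)\to1$ and $\Pi_zx_n\to\Pi_z\mu$. Since $Q\ge0$, (9) and (10) yield

$$\operatorname{Re}[w_n(z)\Phi_n(z)]\ge-187K\,\Pi_z\mu-2\Gamma(S)-o(1).\tag{14}$$

Take $S=1$. Since $\operatorname{Re}w_n(z)=1$, inequality (14) shows that, on each disk $|z|<\rho<1$, the functions $\Phi_n$ omit a fixed half-line $(-\infty,-C_\rho]$. They vanish at zero, so they are locally bounded by subordination. Passing to a subsequence, we may suppose that $\Phi_n\to\Phi$ locally uniformly. For every pair $S,K$ satisfying (5),

$$\operatorname{Re}\Phi(z)\ge-187K\,\Pi_z\mu-2\Gamma(S).\tag{15}$$

By the Herglotz theorem, $\operatorname{Re}\Phi(z)=\Pi_z\sigma$ for a real measure $\sigma=\sigma'dt+\sigma_s$, with

$$\sigma(\mathbb T)=0,\qquad \sigma\ge-187K\mu-2\Gamma(S)\,dt.$$

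We take singular parts and let $S\to\infty$ with the least possible $K$. We also take densities on $\{x=0\}$ and let $S\to0$. This gives

$$\sigma_s\ge-187\kappa\,\mu_s,\qquad \sigma'\ge0\ \text{ a.e. on }\{x=0\}.\tag{16}$$

After passing to a further subsequence, $x_n$ generates a Young measure (Ref. 14). That is, there are probability measures $\nu_t$ on $[0,\infty]$ such that, for each $j\in C[0,\infty]$,

$$j(x_n)\to\bar j\ \text{ weak}^*\text{ in }L^\infty,\qquad \bar j(t)=\int j\,d\nu_t.$$

Convergence in measure is equivalent to $\nu_t=\delta_{x(t)}$ a.e. For $j(s)=\min\{s,1\}$, the weak$^*$ convergence $x_n\,dt\to\mu$ gives $\bar j\le x$ a.e. Thus, $\nu_t=\delta_0$ a.e. on $\{x=0\}$.

**Step 2. The set where $x>0$.** By Fatou's theorem, the Lebesgue point theorem, and the separability of $C[0,\infty]$, almost every $t$ has the following properties. As $z\to e^{it}$ radially,

$$\Pi_z\mu\to x(t),\quad \Pi_z|x-x(t)|\to0,\quad \Pi_z\sigma\to\sigma'(t),$$

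and $\Pi_z\bar j\to\bar j(t)$ for all $j\in C[0,\infty]$.

Fix such a $t$ with $m=x(t)>0$. Fix $K$ satisfying (5) for $s\ge1$, and choose $A$ with $h(A)-h(m)\ge78K$. Lemma 4.3 applies for all large $S$. Define

$$j(s)=\min\{1,\ (s-m)(h(\min\{s,A\})-h(m))\}.$$

This function extends continuously to $[0,\infty]$, vanishes only at $m$, and satisfies $J\ge j(x_n)$.

Let $\lambda=\min\{x/m,1\}$ and $B=2\Gamma(S)+(12K+D)m$. Since $D\ge187K$, (10) implies

$$Qx_n\le\omega\,[(12K+D)(W-m)+B].$$

Multiply this by $1-\lambda$, multiply (11) by $\lambda$, and add. Using $\lambda J\ge j(x_n)-(1-\lambda)$, we get

$$Q(x_n-\lambda m)\le\omega\,[(12K+D)(W-m)+(B+1)(1-\lambda)-j(x_n)/2+2KA^2/S].$$

By (9) and the Cauchy–Schwarz inequality,

$$\Pi_z(\omega(1-\lambda))\le(2\Pi_z(1-\lambda))^{1/2},\qquad \Pi_z(\omega j(x_n))\ge(\Pi_zj(x_n))^2/2.$$

Since $\mu\ge\lambda m\,dt$ and $Q\ge0$, we may insert these bounds in (13). Letting $n\to\infty$ gives

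$$\Pi_z\sigma\ge\tfrac14(\Pi_z\bar j)^2-(12K+D)(\Pi_z\mu-m)-(B+1)(2\Pi_z(1-\lambda))^{1/2}-2KA^2/S.$$

Let $z\to e^{it}$ radially. The two middle terms tend to zero, since $1-\lambda\le|x-m|/m$. Then, let $S\to\infty$. We conclude that

$$\sigma'(t)\ge\tfrac14\Big(\int j\,d\nu_t\Big)^2.\tag{17}$$

By (16) and (17), $\sigma'\ge0$ a.e. If also $\sigma_s\ge0$, then $\sigma(\mathbb T)=0$ forces $\sigma'=0$ a.e., and (17) gives $\nu_t=\delta_{x(t)}$ a.e. In cases (a) and (c), $\sigma_s\ge0$ follows from (16). In case (a), the masses of $x_n$ and $x$ agree, so dominated convergence gives

$$\|x_n-x\|_1=2\int(x-x_n)_+\to0.$$

**Step 3. The singular part in case (b).** We recall the Schur parametrization (Refs. 4 and 13). The positive measures $\mu_f$ having the moments of $\mu$ up to order $n$ correspond to the analytic functions $f$ with $|f|\le1$, through

$$\mathcal C\mu_f=G_n+r_n\,\frac{f}{1-zb_nf}.\tag{18}$$

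Here, $G_n$ and $r_n$ do not depend on $f$, and $b_n=\varphi_n/\varphi_n^*$, where $\varphi_n^*$ is the reversed polynomial. The measure $\mu$ itself corresponds to its $n$th Schur iterate $f_n$. The functions $b_n$ and $f_n$ are bounded by one and satisfy

$$b_{n+1}=\frac{zb_n-\bar\alpha_n}{1-\alpha_nzb_n},\qquad f_n=\frac{\alpha_n+zf_{n+1}}{1+\bar\alpha_nzf_{n+1}},$$

where the $\alpha_n$ are the Verblunsky coefficients. Rakhmanov's theorem (Ref. 11) states that $\alpha_n\to0$ if $x>0$ a.e. The recursions then give $b_n(z)\to0$ and $f_n(z)\to0$ for each $|z|<1$.

Fix $z\ne0$, and let $Z_n=P_n(z)r_n(z)$. Since $x_n\,dt$ is one of the measures $\mu_f$, (18) gives

$$|\Phi_n(z)|\le(1+o(1))|Z_n|.$$

Now take for $f$ a unimodular constant $\xi_n$ such that $w_n(z)Z_n\xi_n\ge0$. Then,

$$P_n(z)\,\mathcal C(x_n-\mu_f)(z)=\Phi_n(z)-Z_n(\xi_n+o(1)).$$

The functions $Q$ and $w$ depend only on $P_n$ and $z$. Therefore, the proof of (14) applies, with the same error bound, to this expression in place of $\Phi_n(z)$. With $S=1$, it yields

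$$(1-o(1))|Z_n|\le\operatorname{Re}[w_n(z)\Phi_n(z)]+C(1+\Pi_z\mu)+o(1).$$

In the limit,

$$|\Phi(z)|\le\Pi_z\sigma+C(1+\Pi_z\mu).$$

Thus, the boundary values of $\Phi$ are integrable. By (15), $\Phi$ is a difference of two functions with positive real part, so $\Phi\in\mathcal H^{1/2}$. Smirnov's theorem gives $\Phi\in\mathcal H^1$. Hence, $\sigma_s=0$, and Step 2 completes the proof. □

## 6. Divergence and Minimum Norm Problems

We now reverse the procedure: we prescribe an analytic function $\Phi$ and build a density from it. In this section, $\mu_s=0$, and the auxiliary letters of Section 4 are free for reuse.

For $m>0$ and $a\ge0$, there is a unique $b=b(m,a)$, continuous in $(m,a)$, such that

$$X_{m,a}(\tau)=\psi(b+a\cos\tau)$$

has mean $m$. Let

$$\zeta(m,a)=\int X_{m,a}(\tau)\cos\tau\,d\tau\in[0,m).$$

This is strictly increasing in $a$. Indeed, $(a_1-a_2)(\zeta_1-\zeta_2)$ is the integral of $(\psi(y_1)-\psi(y_2))(y_1-y_2)$, where $y_i=b_i+a_i\cos\tau$. Consequently, $a\mapsto a\zeta(m,a)$ is an increasing homeomorphism of $[0,\infty)$.

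Since $X_{m,a}$ decreases on $[0,\pi]$, we have $b+a\cos\delta\le h(\pi m/\delta)$ for $0<\delta<\pi$. It follows that, as $a\to\infty$,

$$X_{m,a}\to0\ \text{ uniformly away from }\tau=0,\qquad \zeta(m,a)\to m,\tag{19}$$

uniformly for $m$ in compact subsets of $(0,\infty)$.

For $|\eta|<1$, let $V_\eta$ be the probability density proportional to $\exp(k\cos(\tau+\arg\eta))$, with $k\ge0$ chosen so that $\int V_\eta e^{-i\tau}=\eta$. It is positive and jointly continuous, and $V_0=1$. Since $1-|\eta|\asymp(1+k)^{-1}$ and $\max V_\eta\asymp(1+k)^{1/2}$,

$$\int V_\eta^r\le C_r(1-|\eta|)^{(1-r)/2},\qquad r\ge1.\tag{20}$$

**Lemma 6.1.** Let $m,a>0$ and $\Phi$ be continuous functions on $\mathbb T$, with $\hat\Phi(k)=0$ for $k\le0$. Suppose that

$$\eta=(\zeta(m,a)-\Phi/a)/m\tag{21}$$

satisfies $|\eta|<1$ everywhere. Set

$$X(t,\tau)=X_{m(t),a(t)}(\tau),\qquad U(t,\tau)=m(t)V_{\eta(t)}(\tau).$$

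For each $\epsilon>0$, there is a continuous real function $\chi$ with the following property. For all large $N$, some continuous density $x>0$ and its estimate $x_N$ satisfy, for all $t$,

$$|x(t)-U(t,Nt-\chi(t))|<\epsilon,\qquad |x_N(t)-X(t,Nt-\chi(t))|<\epsilon.$$

**Proof.** Approximate $b(m,a)$ uniformly by a real trigonometric polynomial $B$. By the Fejér–Riesz theorem, approximate $a$ uniformly by $|A|$, where $A$ is an analytic polynomial without zeros in the closed disk. Let $\chi=\arg A$ and $X_1=\psi(B+|A|\cos\tau)$.

The coefficients of orders zero and one of $X-U$ in $\tau$ are $0$ and $\Phi/a$. Adding to $U$ a uniformly small function $c_0(t)+2\operatorname{Re}(c_1(t)e^{i\tau})$, we obtain a continuous $U_1>0$ such that the corresponding coefficients of $X_1-U_1$ are $0$ and $\Phi/|A|$. For

$$Z(t,\tau)=(X_1-U_1)(t,\tau-\chi(t)),$$

they are $0$ and $\Phi/A$. The latter has only positive frequencies in $t$.

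Let $Z_1$ be a two-variable Fejér mean uniformly close to $Z$. Each of its terms $e^{i(jt+l\tau)}$ has $l\ne0$, and $jl>0$ if $|l|=1$. Thus, $Z_1(t,Nt)$ is orthogonal to $\mathcal T_N$ for large $N$. Also for large $N$,

$$P=B+\operatorname{Re}(\bar Ae^{iNt})=B+|A|\cos(Nt-\chi)$$

belongs to $\mathcal T_N$. The function $x=\psi(P)-Z_1(t,Nt)$ is uniformly close to $U(t,Nt-\chi)$, and hence is positive. By Lemma 2.1, $x_N=\psi(P)$. □

We shall combine this lemma with the elementary limit

$$\int G(t,Nt-\chi(t))\,dt\to\iint G(t,\tau)\,dt\,d\tau,\qquad G\in C(\mathbb T^2).\tag{22}$$

The first construction uses a regularization of $-z/(1-z)^2$. This function vanishes at zero and is positive a.e. on the circle; it is the familiar borderline example for the theorem of Neuwirth and Newman (Ref. 15).

**Theorem 6.1.** Suppose that either $H$ is an entropy with $\kappa=\infty$ and $r=1$, or $H(s)=s^p/p$ and $1\le r<p<\infty$. Then, for all $x$ in a dense $G_\delta$ subset of $L^r_+$, a subsequence of $x_n$ tends to zero in measure.

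**Proof.** We first claim that, for each $M>0$, there are $m_*,a_*>0$ such that, with $\zeta_*=\zeta(m_*,a_*)$,

$$a_*(m_*-\zeta_*)\ge2M,\qquad \zeta_*\ge m_*/2,\tag{23}$$

$$\int(m_*V_\eta)^r\le1\quad\text{whenever }|\eta|\le(1+\zeta_*/m_*)/2.\tag{24}$$

In the first case, take $m_*=1$, so that (24) holds. Choose $s\ge1$ with $L=h(2s)-h(s)$ large. The function $\psi(h(2s)-a(1-\cos\tau))$ has mean at least one for $a=L/2$, and its mean tends to zero as $a\to\infty$. It therefore equals $X_{1,a_*}$ for some $a_*\ge L/2$.

Let $E_1$ and $E_2$ be the sets where $a_*(1-\cos\tau)$ is at most $L/4$ and $L$, respectively. Then, $|E_2|\ge2|E_1|$, and $s\le X_{1,a_*}\le2s$ on $E_2$. At least one third of the mass thus lies outside $E_1$, so $a_*(1-\zeta_*)\ge L/12$. Together with (19), this gives (23) for large $L$.

In the second case, consider $(a_*(\cos\tau-\cos\alpha))_+^{q-1}$ for small $\alpha$, and let $y$ be its maximum. Then,

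$$m_*\asymp y\alpha,\qquad 1-\zeta_*/m_*\asymp\alpha^2,\qquad a_*(m_*-\zeta_*)\asymp y^p\alpha.$$

Choose $a_*$ so that $a_*(m_*-\zeta_*)=2M$. By (20), the integral in (24) is $O(y^r\alpha)=O(\alpha^{1-r/p})$, which tends to zero with $\alpha$. The claim follows.

Now let $x^0>0$ be continuous, and let $0<\delta<1$. Set

$$\Phi(t)=-\delta^{-1}e^{it}(1-\rho e^{it})^{-2},\qquad \Omega=\Phi/|\Phi|.$$

Then, $|\Phi|\ge1/(4\delta)$ and

$$1-\Omega=(1-\rho)(1+e^{it})/(1-\rho e^{it}).$$

Fix $\rho\in(0,1)$ so that $|1-\Omega|\le\delta$ for $\delta\le|t|\le\pi$, and apply the claim with $M=\max|\Phi|$.

Let $\vartheta:\mathbb T\to[0,1]$ be continuous, equal to one for $|t|\le\delta$ and to zero for $|t|\ge\delta+\delta'$. Define continuous functions $m,a_0,a$ by

$$m=(1-\vartheta)x^0+\vartheta m_*,\qquad a_0\,\zeta(m,a_0)=|\Phi|,\qquad a=\max\{a_0,\vartheta a_*\}.$$

We check that (21) gives $|\eta|<1$. For $|t|\le\delta$, (23) gives $a=a_*$ and $|\eta|\le(1+\zeta_*/m_*)/2$. Hence, $\int U^r\,d\tau\le1$ there. For $|t|\ge\delta$,

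$$\eta=(\zeta/m)(1-\lambda\Omega),\qquad \lambda=|\Phi|/(a\zeta)\in(0,1],$$

so $|\eta|\le\zeta/m<1$.

For $\delta\le|t|\le\delta+\delta'$, the pair $(m,a)$ stays in a compact set independent of $\delta'$. Thus, $U$ is bounded there independently of $\delta'$, and we may choose $\delta'<\delta$ so that this region contributes at most $\delta$ to $\iint U^r$.

For $|t|\ge\delta+\delta'$, we have $m=x^0$, $|\eta|\le\delta$, and $a\ge1/(4\delta\max x^0)$. Using (19), we conclude that

$$\iint|U-x^0|^r\to0,\qquad \iint\min\{X,1\}\to0,\qquad \text{as }\delta\to0.$$

By Lemma 6.1 and (22), each of the sets

$$\Big\{x\in L^r_+\setminus\{0\}:\ \int\min\{x_N,1\}<1/k\ \text{ for some }N\ge k\Big\}$$

is dense in $L^r_+$. They are open by Lemma 2.1, and Baire's theorem applies. □

For the minimum norm problem, stronger integrability of the density does not ensure convergence in the stronger norm.

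**Theorem 6.2.** Let $H(s)=s^p/p$ and $1<p<r<\infty$. Then, $\sup_n\|x_n\|_r=\infty$ for all $x$ in a dense $G_\delta$ subset of $L^r_+$.

**Proof.** Fix a continuous $x^0>0$ and numbers $\delta,L>0$. Let

$$f=\epsilon(1-\rho e^{it})^{-1/r},$$

where $\epsilon>0$ is chosen so that $\|f\|_r=\delta$. As $\rho\to1$, we have $\epsilon\to0$, and $f\to0$ uniformly away from $t=0$.

Since $|\arg f^p|\le p\pi/(2r)<\pi/2$, there are $t_0>0$ and $c\in(0,1)$, depending only on $p/r$, such that $\Omega=e^{it}f^p/|f|^p$ satisfies $\operatorname{Re}\Omega\ge c$ for $|t|\le t_0$. Take

$$m=x^0+|f|,\qquad a=L|f|^{p-1},\qquad \Phi=cLe^{it}f^p.$$

Let $v=|f|/m$. By homogeneity, $X=mX_{1,Lv^{p-1}}$, and (21) becomes

$$\eta=s-cv\Omega,\qquad s=\zeta(1,Lv^{p-1})\in[0,1).$$

For $|t|\le t_0$, convexity in $s$ gives

$$|\eta|^2\le s^2-2c^2sv+c^2v^2\le\max\{c^2,1-c^2v\}.\tag{25}$$

Everywhere, $|\eta|\le s+cv$, which tends to zero with $v$. Hence, for fixed $L$ and $\rho$ near one, $\eta$ stays in a compact subset of the disk that does not depend on $\rho$.

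Let $E=\{|f|\ge\max x^0\}$. Off $E$, the functions $f$ and $U-x^0$ tend to zero boundedly a.e. In particular, $\int_E|f|^r\to\delta^r$. On $E$, we have $v\ge1/2$, so (25) gives $U\le C|f|$ with $C$ independent of $L$. Therefore,

$$\limsup_{\rho\to1}\iint|U-x^0|^r\le C\delta^r,\qquad \liminf_{\rho\to1}\iint X^r\ge\delta^r\inf_{a'\ge2^{1-p}L}\int X_{1,a'}^r.$$

The last infimum tends to infinity with $L$, by (19) and $r>1$. Choose $\delta$ small and then $L$ large. Lemma 6.1 and (22) show that the open sets $\{x\ne0:\sup_n\|x_n\|_r>k\}$ are dense, and Baire's theorem applies. □

We can now state the complete characterization.

**Theorem 6.3.** Let $H$ be an entropy in the sense of Definition 2.1. The following statements are equivalent:

(a) $\kappa<\infty$;

(b) $x_n\to x$ in $L^1$ for every nonzero $x\in L^1_+(\mathbb T)$;

(c) $x_n\to x$ in measure for a nonmeager set of $x\in L^1_+(\mathbb T)$.

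Furthermore, let $1<p<\infty$ and $1\le r<\infty$. The solutions of (1) converge to $x$ in $L^r$ for every nonzero $x\in L^r_+(\mathbb T)$ if and only if $r=p$.

**Proof.** Theorem 5.1 shows that (a) implies (b), and (b) clearly implies (c). Theorem 6.1 shows that (c) implies (a).

For (1), Theorems 6.1 and 6.2 exclude $r\ne p$. The case $r=p$ is the classical one: $\|x_n\|_p\le\|x\|_p$, the moments give weak convergence, and uniform convexity gives norm convergence. □

We close with some special cases.

**Boltzmann–Shannon Estimation.** The densities $\exp P_n$ that match the moments of a nonzero $x\in L^1_+$ converge to $x$ in $L^1$, even if $\int x\log x=\infty$. If $x>0$ a.e., they still converge to $x$ in measure after any finite positive singular measure is added to the spectrum.

**Logarithmic Entropies.** Let $h(s)=\log^\gamma(1+s)$ with $\gamma>0$. Every integrable density is recovered in $L^1$ exactly when $\gamma\le1$. For $\gamma<1$, the density of every spectral measure with infinite support is recovered in measure.

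**Positive $L^2$ Estimation.** Without the constraint $u\ge0$, the solution of (1) for $p=2$ is the Fourier partial sum. By the theorem of M. Riesz, it converges in $L^r$ whenever $x\in L^r$ and $1<r<\infty$. Imposing the constraint, which the true density satisfies, destroys this property for every $r\ne2$.

Theorem 5.1 does not cover the case in which $0<\kappa<\infty$, $\mu_s\ne0$, and $x$ vanishes on a set of positive measure. The factorization in Section 4 uses one complex variable, and we make no claim about spectra in higher dimensions.

## References

1. LIMBER, M. A., and GOODRICH, R. K., *Quasi Interiors, Lagrange Multipliers, and $L^p$ Spectral Estimation with Lattice Bounds*, Journal of Optimization Theory and Applications, Vol. 78, No. 1, 1993.
2. GOODRICH, R. K., and STEINHARDT, A. O., *$L_2$ Spectral Estimation*, SIAM Journal on Applied Mathematics, Vol. 46, pp. 417–426, 1986.
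3. BORWEIN, J. M., and LEWIS, A. S., *Duality Relationships for Entropy-Like Minimization Problems*, SIAM Journal on Control and Optimization, Vol. 29, pp. 325–338, 1991.
4. SIMON, B., *Orthogonal Polynomials on the Unit Circle, Parts 1 and 2*, American Mathematical Society, Providence, Rhode Island, 2005.
5. DUREN, P. L., *Theory of $H^p$ Spaces*, Academic Press, New York, New York, 1970.
6. BORWEIN, J. M., and LEWIS, A. S., *On the Convergence of Moment Problems*, Transactions of the American Mathematical Society, Vol. 325, pp. 249–271, 1991.
7. BORWEIN, J. M., and LEWIS, A. S., *Convergence of Best Entropy Estimates*, SIAM Journal on Optimization, Vol. 1, pp. 191–205, 1991.
8. BORWEIN, J. M., and LEWIS, A. S., *Strong Rotundity and Optimization*, SIAM Journal on Optimization, Vol. 4, pp. 146–158, 1994.
9. TEBOULLE, M., and VAJDA, I., *Convergence of Best $\phi$-Entropy Estimates*, IEEE Transactions on Information Theory, Vol. 39, pp. 297–301, 1993.
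10. BORWEIN, P., and LEWIS, A. S., *Moment-Matching and Best Entropy Estimation*, Journal of Mathematical Analysis and Applications, Vol. 185, pp. 596–604, 1994.
11. RAKHMANOV, E. A., *On the Asymptotics of the Ratio of Orthogonal Polynomials, II*, Mathematics of the USSR-Sbornik, Vol. 46, pp. 105–117, 1983.
12. MÁTÉ, A., NEVAI, P., and TOTIK, V., *Strong and Weak Convergence of Orthogonal Polynomials*, American Journal of Mathematics, Vol. 109, pp. 239–281, 1987.
13. KHRUSHCHEV, S., *Schur's Algorithm, Orthogonal Polynomials, and Convergence of Wall's Continued Fractions in $L^2(\mathbb T)$*, Journal of Approximation Theory, Vol. 108, pp. 161–248, 2001.
14. BALL, J. M., *A Version of the Fundamental Theorem for Young Measures*, Lecture Notes in Physics, Springer-Verlag, Berlin, Germany, Vol. 344, pp. 207–215, 1989.
15. NEUWIRTH, J., and NEWMAN, D. J., *Positive $H^{1/2}$ Functions Are Constants*, Proceedings of the American Mathematical Society, Vol. 18, p. 958, 1967.
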